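# A Short Proof of the Optimal Tax Conditions for Two-Dimensional Skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two optimality conditions of Boerma, Tsyvinski and Zimin for taxation with bunching: the stochastic dominance condition and the global optimal tax formula. We work in their setting. Types lie in a rectangle, consumption and effort are positive, and the optimal allocation, density and assignment are continuously differentiable. Both conditions follow from one inequality, which we prove by cutting the type space into triangles. The proof establishes that the multiplier on the convexity constraint exists as a bounded field of positive semidefinite matrices and satisfies complementary slackness. The convexity correction, computed with weak derivatives, is a continuous function, so the tax formula holds at every interior type.

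## 1 Introduction

Boerma, Tsyvinski and Zimin (2025), henceforth BTZ, extend the optimal tax conditions of Mirrlees (1971), Diamond (1998) and Saez (2001) to workers with two skills. Their first theorem compares the benefits and the distortions of taxation by second-order stochastic dominance. Their second theorem turns the comparison into an equation, by means of a positive semidefinite matrix $M(p)$ attached to each worker type $p$. This paper proves both theorems by one elementary argument.

The difficulty is the existence of $M$. Incentive compatibility requires indirect utility to be convex, which is a continuum of constraints on its Hessian. BTZ derive their formula by taking multipliers on these constraints as given. General duality supplies a multiplier, but only as a matrix-valued measure. Such a measure may be concentrated on curves, and it then has no value $M(p)$ to put into the formula.

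Our proof has three steps. First, the planner cannot gain by adding a small multiple of a finite menu to the optimal allocation. Second, every smooth perturbation of utility is close on average to the utility from a finite menu, with an error bounded by the integral of its negative curvature. This step is an integration by parts on a triangle. Together the two steps bound the gain from any smooth perturbation, incentive compatible or not. Third, the Hahn–Banach theorem turns this bound into a bounded matrix field $M$.

Stochastic dominance is the case of the bound in which there is no negative curvature. The tax formula without bunching and the test for bunching, which have separate proofs in BTZ, follow in a few lines from complementary slackness. We use no lemma of BTZ, no infinite-dimensional Kuhn–Tucker theorem, no sweeping operator, and no information about the shape of the bunches.

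**Literature.** Our first step is the usual variational inequality, used by Rochet and Choné (1998) for the multiproduct monopolist and by BTZ for taxation. Rochet and Choné go on to describe the optimum by sweeping mass within bunches. McCann, Rankin and Zhang (2024) develop that approach to study the geometry of the bunches.

The closest result to the global formula is that of Lions (1998), who represents the cone dual to the convex functions by second derivatives of positive semidefinite matrix-valued measures. Carlier and Lachand-Robert (2008) give a representation by measure-preserving maps, and Bołbotowski and Bouchitté (2024) relate matrix-valued measures to convex order. Our third step is duality of the kind used in this literature. A measure can be obtained more quickly than a function, as we explain in Section 4.3. We know of no earlier complete proof of the formula with a matrix at each type.

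The new ingredient is the estimate in the second step. Triangulating along the affine pieces of a convex envelope is a known device, used for example by van Hintum, Spink and Tiba (2020) to prove $L^1$ inequalities for sup-convolution. Our inequality on a triangle is a Hermite–Hadamard inequality with an integral remainder. Wąsowicz (2008) gives related error bounds on simplices.

## 2 Environment

The economy is that of BTZ. A worker has cognitive and manual skills $(\alpha_c,\alpha_m)$. Effort $\ell_s$ in task $s\in\{c,m\}$ yields input $\alpha_s\ell_s$ and costs $\kappa\ell_s^\rho$ in utility, where $\kappa>0$ and $\rho>2$. Utility from consumption, $U$, is increasing and concave. Two identical workers at a firm with productivity $z$ each produce $\frac z2\sum_s(\alpha_s\ell_s)^2$.

## 3 Planning Problem

The two theorems concern the planning problem written in utility units, with the assignment of workers to firms held at its optimal value.

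### 3.1 Utility Allocations

A worker's type is $p=(p_c,p_m)$, where $p_s=\kappa\alpha_s^{-\rho}$. Types have density $\pi$ on a closed rectangle $P\subset(0,\infty)^2$ with diameter $d$ and upper right corner $\bar p$. Type $p$ works at firm $z(p)$, receives consumption utility $c(p)$, and supplies $x_s(p)=(\alpha_s\ell_s)^\rho$. Indirect utility is $u(p)=c(p)-p\cdot x(p)$.

The functions $\mathcal C=U^{-1}$ and $\mathcal X(t)=-\frac12t^{2/\rho}$ are convex. The planner minimizes
$$
\int_P\big(\mathcal C(c)+z\mathcal X(x_c)+z\mathcal X(x_m)\big)\pi\,dp \tag{1}
$$
subject to promise keeping, $\int_P u\pi\,dp\ge\mathcal U$, and the incentive constraints
$$
c(p)-p\cdot x(p)\ \ge\ c(q)-p\cdot x(q)\qquad\text{for all }p,q\in P. \tag{2}
$$
We allow, but do not require, a utility floor $u\ge\underline{\mathcal U}$. This covers both the nonnegativity restriction in BTZ and the outside option in the 2022 version of their paper.

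As in BTZ, $\lambda$ is the multiplier on promise keeping.[^1] The optimum therefore minimizes
$$
\mathcal L=\int_P\big(\mathcal C(c)+z\mathcal X(x_c)+z\mathcal X(x_m)-\lambda u\big)\pi\,dp \tag{3}
$$
subject to (2) and the floor.

[^1]: Its existence is a fact about the plane. Consider the pairs $(W,R)$ for which some allocation satisfying (2) and the floor has welfare at least $W$ and cost at most $R$. They form a convex set, and $\lambda$ is the slope of a supporting line at the point given by $\mathcal U$ and the minimal cost. The line is not vertical, because adding a small constant to the optimal $c$ raises welfare above $\mathcal U$.

**Assumption 1.** The optimal allocation $(c,x)$, the density $\pi$ and the assignment $z$ are continuously differentiable on $P$. Consumption, effort and $z$ are positive on $P$, and $U$ is twice continuously differentiable with $U'>0$.

The first sentence is the hypothesis of both theorems in BTZ. The second records the conventions under which their expressions are defined. For example, they evaluate $\mathcal X'(x_s)$ up to the boundary of $P$, and $\mathcal X'(0)=-\infty$.

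### 3.2 Incentive Compatibility

Constraint (2) says that $-x(q)$ is a subgradient of $u$ at $q$. Any incentive compatible utility with $x>0$ is thus convex and is smallest at $\bar p$. Applying (2) in both directions gives
$$
0\le u(p)-u(q)+x(q)\cdot(p-q)\le\big(x(q)-x(p)\big)\cdot(p-q).
$$
At the optimum, therefore, $\nabla u=-x$ and $u\in C^2(P)$, and the Hessian $H(u)$ is positive semidefinite.

### 3.3 Bunching and Taxation

A type is *bunched* if each of its neighborhoods contains two distinct types with the same $x$. The tax wedge on task $s$ is defined by $1-\tau_s=-p_s\mathcal C'(c)/(z\mathcal X'(x_s))$. We collect the distortions in the continuously differentiable vector field $F=(F_c,F_m)$, where
$$
F_s=\pi\big(p_s\mathcal C'(c)+z\mathcal X'(x_s)\big)=-\frac{\pi}{U'(\mathcal C(c))}\,p_s\,\frac{\tau_s}{1-\tau_s}. \tag{4}
$$

## 4 Characterization

### 4.1 Implementability Condition

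Let $\mathbf n$ be the outer normal and $dS$ arc length on $\partial P$. For a bounded measurable function $v$, define
$$
g=\operatorname{div}F+\pi\big(\mathcal C'(c)-\lambda\big),\qquad
\Xi(v)=\int_{\partial P}v\,F\cdot\mathbf n\,dS,\qquad
\sigma(v)=\int_Pgv\,dp-\Xi(v). \tag{5}
$$
The number $\sigma(v)$ is the marginal cost of changing indirect utility in the direction $v$. Write $\mu=\sigma(1)$.

To treat the interior and the boundary together, let $\nu$ be area on $P$ plus arc length on $\partial P$. If $K$ is a common bound for $|g|$ and $|F\cdot\mathbf n|$, then
$$
|\sigma(v)|\le K\int|v|\,d\nu. \tag{6}
$$

Call a function *polyhedral* if it is the maximum of finitely many affine functions. It is the utility from a finite menu whose entries may have either sign.

**Proposition 1.** *Implementability Condition.* Under Assumption 1, $\mu\ge0$, $\sigma(u)=\mu u(\bar p)$, and $\sigma(w)\ge\mu w(\bar p)$ for every polyhedral $w$.

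Appendix A.1 gives the proof. The incentive constraints are linear, so the planner may add a small multiple of a menu to the optimum, or scale the optimum in either direction.

We next pass from menus to other perturbations. For a symmetric matrix $A$, let
$$
h(A)=\max_{|e|\le1}\,(-e^TAe)
$$
be the negative part of its smallest eigenvalue. For $v\in C^2(P)$ write $h_v=h(H(v))$. For a convex function $v:P\to\mathbb R$, smooth or not, write $h_v=0$.

**Proposition 2.** *Approximation by Menus.* Let $v:P\to\mathbb R$ be convex or of class $C^2$. There are polyhedral functions $w_n$ with $w_n(\bar p)=v(\bar p)$ and
$$
\limsup_{n\to\infty}\int|v-w_n|\,d\nu\ \le\ \frac{d^2}{2}\int h_v\,d\nu .
$$

Appendix A.2 gives the proof. We take $w_n$ to be the convex envelope of the values of $v$ on a fine grid. It lies below $v$ up to a vanishing error. It also interpolates $v$ linearly on a family of triangles, and on each triangle $v$ can rise above its interpolant only through negative curvature.

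By Proposition 1 and (6),
$$
\sigma(v)-\mu v(\bar p)\ \ge\ \sigma(v-w_n)\ \ge\ -K\int|v-w_n|\,d\nu .
$$
Letting $n\to\infty$ gives the inequality behind both theorems. For every $v$ that is convex or of class $C^2$,
$$
\sigma(v)-\mu v(\bar p)\ \ge\ -\frac{Kd^2}{2}\int h_v\,d\nu. \tag{7}
$$

### 4.2 Optimal Tax Condition as Stochastic Dominance

Following BTZ, one measure dominates another, written $\succeq$, if it gives a weakly larger integral to every nonnegative, decreasing and convex function $v:P\to\mathbb R$.

**Theorem 1.** *Optimal Tax Condition as Stochastic Dominance.* Under Assumption 1,
$$
\sum_{s}\partial_{p_s}\Big(\pi\big(p_s\mathcal C'(c)+z\mathcal X'(x_s)\big)\Big)\ \succeq\ \pi\big(\lambda-\mathcal C'(c)\big)+\Xi .
$$

*Proof.* The claim is that $\sigma(v)\ge0$ for each such $v$. Since $h_v=0$, inequality (7) gives $\sigma(v)\ge\mu v(\bar p)\ge0$. ∎

### 4.3 Global Optimal Tax Formula

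Write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. For a matrix field $M$, the convexity correction $\Delta M=\sum_{i,j}\partial^2M_{ij}/\partial p_i\partial p_j$ is defined by the integration by parts through which it arises in BTZ. That is,
$$
\int_P v\,\Delta M\,dp=\int_P\langle M,H(v)\rangle\,dp
$$
for all smooth $v$ that vanish near $\partial P$. This weak derivative is the classical one on any open set where $M$ is of class $C^2$.

**Theorem 2.** *Global Optimal Tax Formula.* Under Assumption 1, there is a measurable field of positive semidefinite matrices $M(p)$ on $P$, with $\operatorname{tr}M\le Kd^2/2$, such that $\Delta M$ is a continuous function and, at every interior type,
$$
\sum_s\partial_{p_s}\Big(\frac{\pi}{U'(\mathcal C(c))}\,p_s\,\frac{\tau_s}{1-\tau_s}\Big)=\pi\Big(\frac1{U'(\mathcal C(c))}-\lambda\Big)-\Delta M(p). \tag{8}
$$
The field $M$ is a multiplier on the convexity constraint: $M(p)H(u)(p)=0$ for all $p\in P$, and
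$$
\sigma(v)=\int\langle M,H(v)\rangle\,d\nu+\mu v(\bar p)\qquad\text{for all }v\in C^2(P). \tag{9}
$$

Appendix A.3 gives the proof, which applies the Hahn–Banach theorem to (7). It matters that (7) contains the integral of $h_v$. A bound by $\max h_v$ is easier, since adding $\frac12(\max h_v)|p|^2$ makes $v$ convex, but it leads only to a measure as in Lions (1998). The integral bound gives a bounded function. Conversely, any bounded positive semidefinite $M$ satisfying (9) implies an inequality of the form (7).

Identity (9) includes the boundary terms, and it shows in what sense $M$ enforces convexity.[^2] Take any $\hat u\in C^2(P)$ whose allocation $(\hat u-p\cdot\nabla\hat u,\,-\nabla\hat u)$ has positive consumption and effort. Convexity of the costs gives $\mathcal L(\hat u)-\mathcal L(u)\ge\sigma(\hat u-u)$. By (9), $u$ then minimizes
$$
\mathcal L(\hat u)-\int\langle M,H(\hat u)\rangle\,d\nu-\mu\hat u(\bar p)
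$$
over all such $\hat u$, convex or not. The last term prices the utility floor.

[^2]: Equation (8) alone is easy to satisfy, even with classical derivatives. Take $M=\operatorname{diag}(G,0)$, where $G$ is a second antiderivative of $g$ in $p_c$ plus a large constant. The substance of the theorem is that $M$ is a multiplier.

Complementary slackness also gives the two consequences that BTZ draw for bunching.

**Corollary.** *Taxes without Bunching and Identifying Bunching.* Under Assumption 1, if $H(u)$ is positive definite at $p$, then (8) holds at $p$ without the term $\Delta M$. If that uncorrected equation fails at $p$, then $p$ is bunched.

Appendix A.4 gives the proof.

## 5 Conclusion

Both optimal tax conditions follow from the fact that the planner's marginal gain from a perturbation is bounded by its total negative curvature. Like BTZ, we assume rather than prove that the optimum is continuously differentiable. The multiplier we obtain is bounded and its convexity correction is continuous, but we do not claim that its individual entries are differentiable. The argument uses that there are two skills, because the weight $k(r)$ in Appendix A.2 is compared with the planar area element $r\,dr$.

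## Appendix A: Proofs

### A.1 Proposition 1

We perturb the optimum to $(c+\varepsilon a,\,x+\varepsilon b)$, which changes utility to $u+\varepsilon w$ with $w=a-p\cdot b$. We use two kinds of direction.

- If $w(p)=\max_j(a_j-p\cdot b_j)$ is polyhedral with $w(\bar p)\ge0$, let $(a(p),b(p))$ be the first pair $(a_j,b_j)$ that attains the maximum at $p$. Then $(a,b)$ satisfies (2), and hence so does the perturbed allocation.
- If $w=\pm(u-u(\bar p))$, let $(a,b)=\pm(c-u(\bar p),\,x)$. For $\varepsilon<1$ the perturbed allocation is a positive multiple of the optimum with a constant added to $c$, so it satisfies (2).

In both cases $(a,b)$ is bounded and $b=-\nabla w$ almost everywhere. Since $P$ is compact, consumption and effort remain positive for small $\varepsilon>0$. The perturbed utility is then smallest at $\bar p$, where it is at least $u(\bar p)$, so the floor is respected. The right derivative of (3) at $\varepsilon=0$ is therefore nonnegative:
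$$
0\le\int_P\Big(\mathcal C'(c)a+z\sum_s\mathcal X'(x_s)b_s-\lambda w\Big)\pi\,dp
=\int_P\Big(\pi\big(\mathcal C'(c)-\lambda\big)w-F\cdot\nabla w\Big)dp=\sigma(w).
$$
The first equality substitutes $a=w+p\cdot b$. The second is the divergence theorem for the Lipschitz field $wF$.

Taking $w=1$ gives $\mu\ge0$. Taking $w=\pm(u-u(\bar p))$ gives $\sigma(u)=\mu u(\bar p)$. For an arbitrary polyhedral $w$, apply the inequality to $w-w(\bar p)$. ∎

### A.2 Proposition 2

**Lemma.** Let $T\subset P$ be a triangle and let $f\in C^2(T)$ vanish at its vertices. Then, for $T$ and for each of its edges $E$,
$$
\int_Tf\,dp\le\frac{d^2}2\int_Th_f\,dp,\qquad \int_Ef\,dS\le\frac{d^2}2\int_Eh_f\,dS .
$$

*Proof.* Fix a vertex $y_i$ and a point $q$ on the opposite edge. The function $\varphi(r)=f(y_i+r(q-y_i))$ on $[0,1]$ satisfies $\varphi(0)=0$ and $\varphi''\ge-d^2h_f$, with $h_f$ evaluated along the segment.

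If $q$ is a vertex, then also $\varphi(1)=0$. Hence $\int_0^1\varphi\,dr=-\frac12\int_0^1r(1-r)\varphi''\,dr$, which gives the bound on edges.

For the triangle, use the weight $k(r)=r(1-r)^2(1+2r)=r-3r^3+2r^4$. It satisfies
$$
0\le k(r)\le r,\qquad k(0)=k(1)=k'(1)=0,\qquad k''(r)=6r(4r-3).
$$
Two integrations by parts, in which all boundary terms vanish, give
$$
6\int_0^1(4r-3)\,\varphi\;r\,dr=\int_0^1k\,\varphi''\,dr\ \ge\ -d^2\int_0^1h_f\;r\,dr .
$$
Let $q=q(t)$, $t\in[0,1]$, traverse the opposite edge at constant speed. The area element is $dp=2|T|\,r\,dr\,dt$, so integrating over $t$ yields
$$
6\int_T(4r_i-3)f\,dp\ \ge\ -d^2\int_Th_f\,dp ,
$$
where $r_i(p)$ is the coordinate $r$ measured from $y_i$. The numbers $1-r_i(p)$ are the barycentric coordinates of $p$, so $r_1+r_2+r_3=2$. Adding the three inequalities gives $-6\int_Tf\,dp\ge-3d^2\int_Th_f\,dp$. ∎

*Proof of Proposition 2.* Divide $P$ into $n^2$ congruent rectangles by an $n\times n$ grid. With $q$ ranging over the grid points, set
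$$
w_n(p)=\min\Big\{\sum_q\theta_qv(q):\ \theta_q\ge0,\ \sum_q\theta_q=1,\ \sum_q\theta_q\,q=p\Big\}.
$$
The graph of $w_n$ is the lower boundary of the polytope spanned by the points $(q,v(q))$, so $w_n$ is polyhedral. Since $\bar p$ is a corner of $P$, we have $w_n(\bar p)=v(\bar p)$.

Let $v_n$ be the bilinear interpolant of $v$ on the grid. The value $v_n(p)$ is one of the averages in the minimum, so $w_n\le v_n$. Therefore
$$
|v-w_n|=(v-w_n)+2(w_n-v)^+\le(v-w_n)+2|v_n-v| .
$$
In both cases of the proposition, $v$ is bounded, continuous in the interior of $P$, and continuous along each open side. On a side, $v_n$ uses only the grid points of that side. Bounded convergence thus gives $\int|v_n-v|\,d\nu\to0$, and it remains to show that
$$
\int(v-w_n)\,d\nu\le\frac{d^2}2\int h_v\,d\nu. \tag{A.1}
$$

If $v$ is convex, then $v\le w_n$ by Jensen's inequality, and (A.1) holds.

If $v\in C^2(P)$, project the lower faces of the polytope onto $P$ and cut the resulting convex polygons along diagonals. This divides $P$ into triangles on which $w_n$ is affine and at whose vertices $w_n=v$. On each triangle the Lemma applies to $f=v-w_n$, and $h_f=h_v$. Summing over the triangles, and over those edges that lie in $\partial P$, gives (A.1). ∎

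### A.3 Global Optimal Tax Formula

We use two textbook facts. A linear functional on a subspace that is dominated by a sublinear functional has a linear extension dominated by the same functional (Hahn–Banach). For a finite measure $\nu$, the dual of $L^1(\nu)$ is $L^\infty(\nu)$.

On the space of $\nu$-integrable fields $A$ of symmetric matrices, the functional
$$
N(A)=\frac{Kd^2}{2}\int h(A)\,d\nu
$$
is sublinear. On the subspace of Hessians of functions $v\in C^2(P)$, set
$$
\Lambda(H(v))=\mu v(\bar p)-\sigma(v).
$$
This is well defined: if $H(v)=0$, then (7) applied to $v$ and $-v$ shows that the right side is zero. Inequality (7) also says that $\Lambda\le N$ on this subspace.

Extend $\Lambda$ to the whole space with $\Lambda\le N$. Since $-N(-A)\le\Lambda(A)\le N(A)$, the extension is continuous in the $L^1$ norm. Hence $\Lambda(A)=-\int\langle M,A\rangle\,d\nu$ for a bounded symmetric field $M$, which proves (9).

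Let $B\subset P$ be measurable and $e\in\mathbb R^2$. Applying $\Lambda\le N$ to $A=\mathbf 1_B\,ee^T$ and to $A=-\mathbf 1_B\,I$ gives
$$
\int_Be^TMe\,d\nu\ge0,\qquad\int_B\operatorname{tr}M\,d\nu\le\frac{Kd^2}2\,\nu(B).
$$
Letting $e$ range over a countable dense set, we find that almost everywhere $M$ is positive semidefinite with $\operatorname{tr}M\le Kd^2/2$.

Now take $v=u$ in (9). Proposition 1 gives $\int\langle M,H(u)\rangle\,d\nu=0$. For two positive semidefinite matrices, the inner product is nonnegative and vanishes only if their product does. Thus $MH(u)=0$ almost everywhere. Setting $M=0$ on the exceptional $\nu$-null set makes all these properties hold at every type.

Finally, if $v$ vanishes near $\partial P$, identity (9) reads $\int_Pgv\,dp=\int_P\langle M,H(v)\rangle\,dp$. So $\Delta M$ is the continuous function $g$. By (5),
$$
-\operatorname{div}F=\pi\big(\mathcal C'(c)-\lambda\big)-\Delta M .
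$$
Substituting (4) and $\mathcal C'(c)=1/U'(\mathcal C(c))$ gives (8). ∎

### A.4 Corollary

The uncorrected equation at $p$ says that $g(p)=0$. If $H(u)$ is positive definite at $p$, it is invertible near $p$. Then $MH(u)=0$ forces $M=0$ near $p$, so $g=\Delta M=0$ at the nearby interior types. By continuity, $g(p)=0$.

Suppose instead that $g(p)\ne0$. Then $g\ne0$ near $p$, so by the first part the Jacobian $Dx=-H(u)$ has rank at most one there. In any small neighborhood of $p$, choose an interior type at which this rank is largest among the interior types of the neighborhood. The rank is constant near that type. By the constant rank theorem, $x$ is constant along a curve through it. Hence $p$ is bunched. ∎
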